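# Sharp thresholds for maximum likelihood estimation in exponential families spanned by Walsh functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the size of a uniform sample at which the maximum likelihood estimator begins to exist in the exponential family spanned by the Walsh functions of degree at most $q$ on $\{-1,1\}^k$. One formula gives the sharp threshold for all $q$ between a fixed fraction of $k$ and $k-1$. The proof uses a stable form of the set-of-uniqueness criterion, valid for every discrete exponential family.

**Key words:** maximum likelihood, set of uniqueness, Walsh functions, sharp threshold.

## 1 Introduction and preliminaries

Exponential families on finite sets are the basic models for categorical data, but their maximum likelihood estimator (MLE) need not exist. The classical criteria are due to Barndorff-Nielsen [1] and Haberman [14], see also Fienberg and Rinaldo [12].

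Our starting point is the theorem of Bogdan, Bosy and Skalski [3]: MLE exists exactly when the sample is a set of uniqueness for the non-negative exponents. They applied it to uniform samples and the spaces $\mathcal B^k_q$ of Walsh polynomials of degree at most $q$. They found the sharp thresholds for $q=1$ and $q=k$, and the order $k2^k$ for fixed $k-q$, and left general $q$ open. Skalski and Stroiński [21] later studied level sets and smallest sets of uniqueness for these spaces.

We strengthen the criterion in two ways. First, for every discrete exponential family and a random sample, functions which only approximately vanish on the sample already rule out MLE. Second, for $\mathcal B^k_q$ with $q\ge\rho k$, where $\rho>0$ is fixed, the criterion reduces with high probability to an explicit inequality between the sample size and the dimension. We do not treat $q=o(k)$.

Our threshold is the weak neighborliness threshold of randomly projected simplices, found by Vershik and Sporyshev [23] and Donoho and Tanner [9]. Bayati, Lelarge and Montanari [2] proved the universality of such transitions for matrices with independent entries. Candès and Sur [6] found a related transition for logistic regression. For deterministic matrices, universality was observed numerically by Monajemi et al. [19]. Dudeja, Sen and Lu [10] and Gorini et al. [13] analyze iterative algorithms for $K\times K$ matrices with off-diagonal entries at most $K^{-1/2+o(1)}$. The preprint [24] obtains the transition for basis pursuit under a fourth-moment bound on these entries, and Chen et al. [8] obtain the right order for subsampled unitary matrices.

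The Walsh spaces are outside these settings. Their relative dimension may be exponentially close to $0$ or $1$, and the canonical statistics at adjacent points have correlation at least $1-2q/k$. Even for $q=k/2$ this correlation is of order $(\log K)^{-1/2}$, where $K=2^k$.

Section 2 states the results and proves the general criterion. Section 3 applies it to Walsh functions. Three auxiliary lemmas are proved in Appendix A.

### 1.1 Discrete exponential families

Let $\mathcal X$ have $K$ points, let $\mu>0$ be a weight on $\mathcal X$, and let $\mathcal B\subset\mathbb R^{\mathcal X}$ be a linear space containing the constants. The family $e(\mathcal B)$ consists of the densities $e^\phi/\sum_x e^{\phi(x)}\mu(x)$ with $\phi\in\mathcal B$. Put $\mathcal B_+=\{\phi\in\mathcal B:\phi\ge0\}$. A set $U$ is *of uniqueness* if no non-zero $\phi\in\mathcal B_+$ vanishes on $U$. By [3, Theorem 2.2], MLE for $x_1,\dots,x_n$ exists if and only if $\{x_1,\dots,x_n\}$ is of uniqueness. Taking scalar products, we see that

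$$U\text{ is of uniqueness if some }\psi\in\mathcal B^\perp\text{ is positive off }U.\tag{1.1}$$

On the group $Q_k=\{-1,1\}^k$ let $w_S(x)=\prod_{i\in S}x_i$ and $\mathcal B^k_q=\operatorname{Lin}\{w_S:|S|\le q\}$. Then $(\mathcal B^k_q)^\perp=w_{\{1,\dots,k\}}\,\mathcal B^k_{k-q-1}$.

### 1.2 Random fields

We write $|\cdot|$ for the Euclidean norm and $\operatorname{dist}$ for the distance in the supremum norm. A matrix $M$ has columns $M_x$, operator norm $\|M\|$ and Frobenius norm $\|M\|_F$. The entrywise product satisfies $\|M\circ N\|\le\|M\|\|N\|$ and preserves positive semidefiniteness. In matrix products, functions on $\mathcal X$ stand for diagonal matrices. For a random variable, $\|\cdot\|_m$ is the $L^m$ norm. For a random $K\times K$ matrix, $\|M\|_m=(K^{-1}\mathbb E\operatorname{tr}|M|^m)^{1/m}$.

Our random fields and matrices on $Q_k$ are functions of independent standard Gaussian variables $g(x)$, and sometimes of further copies of $g$. They are *equivariant*, that is, they commute with translations of $Q_k$. In particular,

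$$\mathbb E|M_x|^2=K^{-1}\mathbb E\|M\|_F^2.\tag{1.2}$$

Let $Y,Y'$ be real Lipschitz functions of a standard Gaussian vector $\omega$, and let $M$ be one with values in symmetric matrices. We use the following known facts, where $m\ge2$.

* **(F1)** $\|Y-\mathbb EY\|_m\le C\sqrt m\,\||\nabla Y|\|_m$ (Pisier [20]).
* **(F2)** $\|M-\mathbb EM\|_m\le C\sqrt m\,\|\sum_u(\partial_uM)^2\|_{m/2}^{1/2}$ (by [20] and the noncommutative Khintchine inequality [16]).
* **(F3)** If $Y\in C^2$, its total variation distance from a normal law is at most $C\||\nabla Y|\|_4\,\big\|\|\nabla^2Y\|\big\|_4/\operatorname{Var}Y$ (Chatterjee [7]).
* **(F4)** $\operatorname{Cov}(Y,Y')=\int_0^1\mathbb E\langle\nabla Y(\omega_u),\nabla Y'(\omega)\rangle\,du$, where $\omega_u$ is a $u$-correlated copy of $\omega$.
* **(F5)** A sum of independent centered terms bounded by $b$, with total variance $\sigma^2$, has $L^m$ norm at most $C(\sigma\sqrt m+bm)$ (Bernstein).
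* **(F6)** Independent random orthogonal projections $X_i$ satisfy $\mathbb E\operatorname{tr}\exp\sum X_i\le\operatorname{tr}\exp((e-1)\sum\mathbb EX_i)$ (Tropp [22]).

For $s\to0$, let $\mathbb P(g(x)>\theta)=s$. A *cutoff of density $s$* is the field $\chi$ obtained by applying to $g$ a smooth $[0,1]$-valued function which increases strictly from $0$ to $1$ on $[\theta,\theta+1/\log(1/s)]$, is constant on either side, and has derivative $\chi'\le2\log(1/s)$. Since $\theta^2\sim2\log(1/s)$, we have $\mathbb P(\chi(x)=1)\sim\mathbb P(\chi(x)>0)=s$.

## 2 Main results

Let $\Phi$ be the standard normal distribution function. For $0<\delta<1$ define $c>0$ and $\alpha(\delta)$ by

$$\delta=\frac{\Phi'(c)}{c\Phi(c)+\Phi'(c)},\qquad\alpha(\delta)=\log\Big(\Phi(c)+\frac{\Phi'(c)}c\Big)=\log\frac{\Phi(c)}{1-\delta}.\tag{2.1}$$

Both quantities decrease in $c$, so $\alpha$ is an increasing bijection of $(0,1)$ onto $(0,\infty)$. Letting $c\to\infty$ and $c\to0$, we get

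$$\alpha(\delta)\sim\frac{\delta}{2\log(1/\delta)}\ \ (\delta\to0),\qquad\alpha(\delta)\sim\log\frac1{1-\delta}\ \ (\delta\to1).\tag{2.2}$$

**Theorem 2.1.** Fix $\rho,\varepsilon\in(0,1)$. Let $\rho k\le q=q(k)\le k-1$ and $\delta=2^{-k}\sum_{j\le q}\binom kj$. Let $X_1,\dots,X_n$ be independent and uniform on $Q_k$, and let $U=\{X_1,\dots,X_n\}$. The following hold with probability tending to $1$ as $k\to\infty$.

(a) If $n\ge(1+\varepsilon)2^k\alpha(\delta)$, then MLE for $e(\mathcal B^k_q)$ exists.

(b) If $n\le(1-\varepsilon)2^k\alpha(\delta)$, then it does not exist. Moreover, $U$ is the zero set of a function in $(\mathcal B^k_q)_+$, and $\mathcal B^k_q|_U=\mathbb R^U$.

In case (b) the reduced family of [3, Section 2.1] is $e(\mathbb R^U)$, so the supremum of the likelihood is attained at the empirical distribution.

**Example 2.2.** Let $q/k\to\rho\in(0,1]$ and $I=\log2+\rho\log\rho+(1-\rho)\log(1-\rho)$. The sharp threshold is

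$$\frac{\dim\mathcal B^k_q}{2Ik}\quad\text{if }\rho<\tfrac12,\qquad\qquad I\,k2^k\quad\text{if }\rho>\tfrac12.$$

In particular, the threshold $k2^k$ of [3] for fixed $k-q$ sharpens to $k2^k\log2$. If $(2q-k)/\sqrt k\to t\in\mathbb R$, the sharp threshold is $2^k\alpha(\Phi(t))$. For $t=0$ this is about $0.327\cdot2^k$.

### 2.1 Non-existence of MLE

Here $\mathcal X$ and $\mathcal B$ are arbitrary. Call $U$ *free* if $\psi=0$ is the only element of $\mathcal B^\perp$ which is non-negative off $U$. Subsets of free sets are free.

If $U$ is free, then by separation the convex cone $\{\phi-h:\phi\in\mathcal B,\ h\ge0,\ h|_U=0\}$ is all of $\mathbb R^{\mathcal X}$. So every function has a majorant in $\mathcal B$ which agrees with it on $U$. Hence $\mathcal B|_U=\mathbb R^U$, and such a majorant of $\mathbf 1_{\mathcal X\setminus U}$ vanishes exactly on $U$. If $\mathcal B\ne\mathbb R^{\mathcal X}$, a free set therefore has all the properties in Theorem 2.1(b).

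The stable criterion is as follows. Its proof changes one point at a time, like that of the contraction principle [15, Theorem 4.12].

**Theorem 2.3.** Let $U\subset\mathcal X$ and $\chi:\mathcal X\to[0,1]$ be random, with $\chi=0$ on $U$. Assume that the pairs $(\mathbf 1_U(x),\chi(x))$ are independent and that $\mathbb E\chi(x)\ge a>0$ for all $x$. Put
$$\Delta=\inf\{\operatorname{dist}(h,\mathcal B):h\ge\chi,\ h=0\text{ on }U\}.$$
Then
$$2\,\mathbb E\Delta\le\mathbb P(U\text{ is not free})\le\frac2a\,\mathbb E\Delta .$$

*Proof.* We have $\Delta\le1/2$, and $\Delta=0$ if $U$ is free. This gives the first inequality.

Let $b=a/2$ and $\Psi=\{\psi\in\mathcal B^\perp:\sum_x|\psi(x)|\le1\}$. Put $H_x(t)=(\chi(x)-b)t$ and $\tilde H_x(t)=b|t|$, except that both equal $-\infty$ if $x\notin U$ and $t<0$. Suppose that $\psi\in\Psi$ is non-negative off $U$. Since $\sum_x\psi(x)=0$, every admissible $h$ gives
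$$\sum_xH_x(\psi(x))=\langle\chi,\psi\rangle\le\langle h,\psi\rangle\le\operatorname{dist}(h,\mathcal B).$$
Therefore
$$\max_\Psi\sum_xH_x(\psi(x))\le\Delta,\qquad\max_\Psi\sum_x\tilde H_x(\psi(x))=b\,\mathbf 1\{U\text{ is not free}\}.$$
It suffices to show that replacing one $\tilde H_x$ by $H_x$ does not decrease the expected maximum.

Condition on the other summands and call their sum $H(\psi)$. Let $\psi_1$ maximize $H(\psi)+b|\psi(x)|$ on $\Psi$, with value $M_1$. Let $\psi_0$ maximize it subject to $\psi(x)\ge0$, with value $M_0$. With $\tilde H_x$, the expected maximum is $pM_1+(1-p)M_0$, where $p=\mathbb P(x\in U)$.

If $M_1=M_0$, test the new maximum at $\psi_0$. Its expectation is at least $H(\psi_0)+(a-b)\psi_0(x)=M_0$. If $M_1>M_0$, then $\psi_1(x)<0$. Test at $\psi_1$ when $x\in U$ and at $\psi_0$ otherwise. The expectation is at least
$$pM_1+(1-p)H(\psi_0)+(a-(1-p)b)\psi_0(x)\ge pM_1+(1-p)M_0.\qquad\square$$

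### 2.2 Removing rare errors

From now on $\mathcal X=Q_k$ and $K=2^k$. A *kernel* for a space $V$ is a matrix $T(x,y)$ which depends only on $xy$, has columns in $V$, and has $T(x,x)=1$. Put $\operatorname{off}T=\max_{x\ne y}|T(x,y)|$. Multiplication by $w_{\{1,\dots,k\}}(xy)$ turns a kernel for $\mathcal B^k_{k-q-1}$ into one for $(\mathcal B^k_q)^\perp$ with the same bounds. The next lemma is proved in Appendix A.1.

**Lemma 2.4.** Fix $a,\gamma>0$. Let $r=k/2-t\sqrt k$ be an integer, with $0\le t\le\sqrt{\gamma\log k}$. For large $k$, the space $\mathcal B^k_r$ has a kernel with $\operatorname{off}T\le k^{-a}$ and $\|T\|+|T_x|^2\le C_{a,\gamma}e^{2(t+2)^2}$.

This lets us pass from moment bounds at single points to a uniform bound, even when a union bound fails. The repeated truncation below is modeled on Lyubarskii and Vershynin [17].

**Lemma 2.5.** For every $\gamma\ge1$ there is $m_*$ with the following property. Let $V$ be $\mathcal B^k_q$ or its orthogonal complement, and let $m\ge m_*$. Let the field $Y$ be a smooth function of a Gaussian vector, with $\|Y(x)\|_m\le\Theta$ for all $x$. If $m<k$, assume also that $\dim V\ge Km^{-\gamma}$ and that $Y$ is $\Theta m^\gamma$-Lipschitz in the Euclidean norms. Then $\mathbb E\operatorname{dist}(Y,V)\le12\Theta$.

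*Proof.* Let $\Theta=1$. If $m\ge k$, then $\mathbb E\max_x|Y(x)|\le K^{1/m}\le2$. So let $m<k$.

Up to multiplication by $w_{\{1,\dots,k\}}$, the space $V$ contains some $\mathcal B^k_r$ with $r=k/2-t\sqrt k$, $t\ge0$ and $e^{2t^2}\le m^\gamma$, by Hoeffding's inequality. Lemma 2.4 gives a kernel $T$ for $V$ such that $B=I-T$ has norm at most $N=m^{4\gamma}$ and entries bounded by $k^{-a}$, where $a=8\gamma+4$.

Take a smooth $R$ with $0\le R'\le1$, $R=0$ on $[-3,3]$ and $|R(u)-u|\le4$. Define
$$Y_0=Y,\qquad Z_j=2^{-j}\big(R(2^jY_j)-\mathbb ER(2^jY_j)\big),\qquad Y_{j+1}=BZ_j .$$
Then $Y_j$ is $N^{j+1}$-Lipschitz, and $Y_j-Y_{j+1}=(Y_j-Z_j)+TZ_j$ is within $5\cdot2^{-j}$ of $V$.

Let $m_j=\min(k,m^{2^j})$, and let $l$ be the first index with $m_l=k$. We claim that $\|Y_j(x)\|_{m_j}\le2^{-j}$ for $j\le l$. This gives $\mathbb E\max_x|Y_l(x)|\le2$, and hence the lemma.

Assume the claim for some $j<l$. Let $\zeta$ be $1$-Lipschitz, equal to $0$ on $[-2,2]$ and to $1$ off $[-3,3]$. Put $H=(\sum_yB(x,y)^2\zeta(2^jY_j(y))^2)^{1/2}$. Then $|\nabla Y_{j+1}(x)|\le N^{j+1}H$. By Markov's inequality $\mathbb EH\le N2^{-m_j/2}$, and $H$ is $k^{-a}2^jN^{j+1}$-Lipschitz. Using (F1) twice,
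$$\|Y_{j+1}(x)\|_{m_{j+1}}\le Cm_jN^{j+2}2^{-m_j/2}+Ck^{1-a}2^jN^{2j+2}.$$
Since $2^{j+1}\le m^{j+1}\le m_j<k$, the right side times $2^{j+1}$ is at most $Cm_j^{8\gamma+2}2^{-m_j/2}+C/k$. This is at most $1$ if $m_*$ is large. $\square$

## 3 Applications to Walsh functions

We now prove Theorem 2.1. Write $\mathcal B=\mathcal B^k_q$, and let $P$ be the orthogonal projection onto $\mathcal B$. Then $P(x,x)=\delta$. If $x,y$ are at Hamming distance $d\ge1$, then

$$KP(x,y)=\sum_{|S|\le q}w_S(xy)=[\zeta^q]\,(1-\zeta)^{d-1}(1+\zeta)^{k-d},\qquad\text{so}\quad K|P(x,y)|\le\binom{k-1}q .\tag{3.1}$$

A sample of Poisson size with mean $-K\log(1-p)$ contains each point independently with probability $p$. Uniqueness and freeness are monotone properties, and $K\alpha(\delta)\to\infty$. So it suffices to prove the following for every fixed $\beta>0$.

> For some $p$ with $-\log(1-p)\sim\beta\alpha(\delta)$, a set $U$ containing each point independently with probability $p$ is, with probability tending to $1$, of uniqueness if $\beta>1$ and free if $\beta<1$.

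Passing to subsequences, we assume that $\delta$ and $q/k$ converge. If $\delta_*=\min(\delta,1-\delta)\to0$, we also assume that either $\log(1/\delta_*)=O(\log k)$ (the *slow* case) or $k=\delta_*^{-o(1)}$ (the *fast* case). We then use Lemma 2.5 with $m=\delta_*^{-c}$ and $\Theta\ge\delta_*^C$. In the fast case $m\ge k$. In the slow case all our fields are $\delta_*^{-C}$-Lipschitz, so the lemma applies again.

The following lemma is proved in Appendix A.2.

**Lemma 3.1.** Let $q\ge\rho k$ and $\delta\to0$. For every $\varepsilon>0$ there is $c>0$ such that for large $k$:

(a) for each $x$, at most $\delta^{-\varepsilon}$ points $y$ satisfy $|P(x,y)|>\delta^{1+c}$;

(b) $\mathcal B$ has a kernel with $\operatorname{off}T\le\delta^c$ and $|T_x|^2\le\delta^{-1-\varepsilon}$. Moreover, $\|T\|\le\delta^{-2}$ in the slow case and $\|T\|\le K$ in the fast case.

### 3.1 The case $\delta\to1$

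Here $\delta_*=1-\delta$. Let $\chi$ be a cutoff of density $s=\delta_*^\beta$.

Let $\beta<1$ and $U=\{\chi=0\}$. The field $Y=(I-P)\chi$ is centered. The matrix $I-P$ has entries bounded by $\delta_*$ and columns of norm $\sqrt{\delta_*}$. For $c=(1-\beta)/4$ and $m=\delta_*^{-c}$, (F5) gives $\|Y(x)\|_m\le s\delta_*^c$. By Lemma 2.5, $\mathbb E\operatorname{dist}(\chi,\mathcal B)=o(s)$. By Theorem 2.3, $U$ is free with high probability.

Let $\beta>1$ and $U=\{\chi<1\}$. If $q/k\to1$, then $\delta_*=K^{-1+o(1)}$, so $U=Q_k$ with high probability. Otherwise apply Lemma 3.1(b) to $\mathcal B^k_{k-q-1}$ with $\varepsilon<\beta-1$, obtaining a kernel $T$ for $\mathcal B^\perp$. Let $Y=(T-I)(\chi-\mathbb E\chi)$. By (F5), $\|Y(x)\|_m\le1/m$ for $m=\delta_*^{-c'}$ and small $c'>0$. By Lemma 2.5, $\mathbb E\operatorname{dist}(\chi,\mathcal B^\perp)\to0$, and (1.1) applies.

### 3.2 The case $\lim\delta\in(0,1)$

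Let $V$ be $\mathcal B$ or $\mathcal B^\perp$, with projection $P_V$ and $\dim V/K\to d$. Put $A=(P_V-dI)/\sqrt{d(1-d)}$. Then $A^2=I+aA$ for a constant $a$, and the entries of $A$ tend to $0$ uniformly by (3.1). Write $[M]=K^{-1}\mathbb E\sum_{x,y}M(x,y)^4$. The next lemma is proved in Appendix A.3.

**Lemma 3.2.** Fix $j\ge0$. Let $D_1,\dots,D_j$ be smooth equivariant fields, bounded and Lipschitz uniformly in $k$, with $\mathbb ED_i(x)\to0$. Then $[AD_1A\cdots D_jA]\to0$.

We use it to analyze an iteration of the kind introduced by Ma and Ping [18]. The convergence of consecutive iterates is shown as in Bolthausen [4].

**Lemma 3.3.** Let $F:\mathbb R^2\to\mathbb R$ be smooth, with bounded first and second derivatives. Suppose that under the standard Gaussian measure
$$(\mathbb E\partial_1F)^2>(1-d)\max\{\operatorname{Var}F,\ \mathbb E(\partial_1F)^2\}.\tag{3.2}$$
Then for every $\eta>0$ and large $k$ there is a random field $z$ with $\mathbb E\operatorname{dist}(F(z,g)-\mathbb EF,V)\le\eta$.

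*Proof.* Assume that $\operatorname{Var}F=1$, and let $u=\sqrt{1-d}/\mathbb E\partial_1F\in(-1,1)$. With $G=(g,g')$, define $f$ by
$$F(uz+\sqrt{1-u^2}\,g',g)-\mathbb EF=\sqrt{1-d}\,z+\sqrt d\,f(z,G).\tag{3.3}$$
Gaussian integration by parts and (3.2) give
$$\mathbb Ef=\mathbb E\partial_1f=0,\qquad\mathbb Ef^2=1,\qquad\mathbb E(\partial_1f)^2\le\vartheta\ \text{ for some }\vartheta\in(0,1).$$
Let $z_0,g,g'$ be independent standard Gaussian fields, and set $f_t=f(z_t,G)$ and $z_{t+1}=Af_t$.

We show by induction that every limit law of $(z_0(x),\dots,z_t(x),G(x))$ is Gaussian, with standard $z$-coordinates independent of $G(x)$. The fields are Lipschitz uniformly in $k$, so moments converge along with the laws.

Assume the statement for $t$. Then $D_s=\partial_1f(z_s,G)$, $s\le t$, satisfy the hypotheses of Lemma 3.2. Let $W_s=AD_tA\cdots D_{s+1}A$, with $W_t=A$. Let $J_s(y)$ be the Jacobian of $(z_s(y),G(y))$. The chain rule gives
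$$\nabla^2z_{t+1}(x)=\sum_{s\le t}\sum_yW_s(x,y)\,J_s(y)^{\mathsf T}\,\nabla^2f(z_s(y),G(y))\,J_s(y),$$
$$\frac{\partial z_{t+1}(x)}{\partial G(x)}=\sum_{s\le t}W_s(x,x)\,\partial_Gf(z_s(x),G(x)).$$
Both have norm at most $C_t\sum_s\max_y|W_s(x,y)|$, which tends to $0$ in $L^4$. By (F3), applied to linear combinations, the limit laws for $t+1$ are Gaussian. By integration by parts, $z_{t+1}(x)$ is asymptotically uncorrelated with $G(x)$. Its mean tends to $0$, because constants are eigenvectors of $A$. For $s\le t$, equivariance and $A^2=I+aA$ give
$$\mathbb Ez_{t+1}(x)z_{s+1}(x)=\mathbb Ef_t(x)f_s(x)+a\,\mathbb Ez_{t+1}(x)f_s(x).$$
The last term tends to $0$, since $\mathbb E\partial_1f=0$. Taking $s=t$ completes the induction.

Now let $\xi_t=\lim_k\mathbb Ez_t(x)z_{t-1}(x)$, so that $\xi_1=0$. Taking $s=t-1$ and expanding $f$ in Hermite polynomials of $z$, we get $\xi_{t+1}=\sum_ja_j\xi_t^j$, where $a_j\ge0$, $\sum a_j=1$ and $\sum ja_j\le\vartheta$. Hence $1-\xi_{t+1}\le\vartheta^t$.

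Thus $Y=z_t-z_{t+1}$ is $C^t$-Lipschitz and $\lim_k\|Y(x)\|_m\le\sqrt{2m\vartheta^t}$. For large fixed $t$, Lemma 2.5 applies with $m=\vartheta^{-t/4}$, $\Theta=1/m$ and $\gamma$ independent of $t$. Since $\sqrt{1-d}\,z_{t+1}+\sqrt d\,f_t\in V$, the field (3.3) with $z=z_t$ has expected distance at most $12/m$ from $V$. $\square$

Fix $p\in(0,1)$, and let $U=\{g\le\theta\}$ with $\Phi(\theta)=p$. Define $\delta_p$ by $\alpha(\delta_p)=-\log(1-p)$, and let $c$ correspond to $\delta_p$ in (2.1). Consider
$$F_0=\mathbf 1_{g>\theta}(z+c)_+,\qquad F_1=F_0-(z+c)=(z+c)_--\mathbf 1_{g\le\theta}(z+c)_+.$$
By (2.1), $\mathbb EF_0=c$ and $(1-p)\Phi(c)=1-\delta_p$. Using $F_0^2=F_0\cdot(z+c)$, we obtain $\mathbb EF_1=0$ and
$$\mathbb E\partial_1F_0=\mathbb E(\partial_1F_0)^2=\operatorname{Var}F_0=1-\delta_p,\qquad-\mathbb E\partial_1F_1=\mathbb E(\partial_1F_1)^2=\operatorname{Var}F_1=\delta_p.$$
Condition (3.2) survives small $L^2$ perturbations of $F$ and $\partial_1F$.

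If $\delta_p<\lim\delta$, then $F_0$ satisfies (3.2) for $V=\mathcal B$. So does a smooth approximation $F=\chi(g)R(z)$ with bounded derivatives, where $0\le\chi\le1$, $\chi=0$ on $(-\infty,\theta]$ and $R\ge\tau$ for some $\tau\in(0,1)$. Apply Lemma 3.3, and then Theorem 2.3 to $\tau\chi(g)$ with $h=F(z,g)$. Since $\eta$ is arbitrary, $U$ is free with high probability.

If $\delta_p>\lim\delta$, then $F_1$ satisfies (3.2) for $V=\mathcal B^\perp$. So does a smooth approximation $F=R_1(z)-\chi(g)R_2(z)$ with bounded derivatives, where $R_1\ge\tau>0$, $\chi=0$ on $(\theta,\infty)$, and $R_2$ is scaled so that $\mathbb EF=0$. By Lemma 3.3 and (1.1), $U$ is of uniqueness with high probability.

### 3.3 The case $\delta\to0$

Let $L=\log(1/\delta)$ and $\kappa=P/\delta$, and let $\chi$ be a cutoff of density $\beta\delta/(2L)$. We work with the field $z=\kappa\chi\in\mathcal B$ and its Jacobian $J=\kappa\operatorname{diag}(\chi')=PJ$.

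For small $\varepsilon>0$ take $c$ from Lemma 3.1, and call $y$ *near* $x$ if $|\kappa(x,y)|>\delta^c$. Let $\tilde\kappa$ be $\kappa$ with the near entries replaced by $0$, and let $\tilde z=\tilde\kappa\chi$. Let $N(x)$ count the points $y$ near $x$ with $\chi(y)>0$. Then $N(x)$ and $\tilde z(x)$ are independent, and $z(x)=\tilde z(x)$ if $N(x)=0$.

Since $\sum_y\kappa(x,y)=\sum_y\kappa(x,y)^2=1/\delta$, the variable $\tilde z(x)$ has mean $O(1/L)$ and variance $\sim\beta/(2L)$. Its independent summands are bounded by $\delta^c=o(1/L)$. So for fixed $t\in\mathbb R$ and $a>0$,

$$\mathbb P(N(x)\ge j)\le\delta^{j(1-\varepsilon)},\qquad\mathbb Ee^{tL\tilde z(x)}=\delta^{-\beta t^2/4+o(1)},\qquad\mathbb P(|\tilde z(x)|>a)\le\delta^{a^2/\beta-o(1)}.\tag{3.4}$$

Adapting the notation of [11], we write $M\prec\Theta$ for a random variable or matrix if for every $\varepsilon'>0$ there is $c'>0$ such that $\|M\|_m\le\delta^{-\varepsilon'}\Theta$ for $m=\delta^{-c'}$ and large $k$. This relation respects sums and products. It absorbs powers of $L$ and the factor $\sqrt m$ in (F1) and (F2).

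All matrices below are equivariant and *tame*, meaning that their operator norms have deterministic bounds $\exp(\delta^{-o(1)})$. Call such a matrix *negligible* if $\|M\|_2\le\exp(-\delta^{-c'})$ for some $c'>0$. Three observations follow.

* Ordinary or entrywise multiplication by a tame matrix preserves negligibility.
* If $M$ is negligible, then $M\prec\delta^C$ and $|M_x|\prec\delta^C$ for every $C$, by (1.2) and interpolation with the tame bound.
* If $M\prec\Theta$, then truncating its singular values at $2\delta^{-\varepsilon'}\Theta$ changes it by a negligible matrix, by Markov's inequality. Truncation preserves equivariance and the range.

Consequently, when we estimate a product of matrices or its column, *a factor $M\prec\Theta$ may be treated as if $\|M\|\le\Theta$.*

Applying (F6) to the projections $\mathbf 1_{\chi(y)>0}P_yP_y^{\mathsf T}/\delta$, we get

$$P\,\mathbf 1_{\chi>0}P\prec\delta,\qquad\text{hence}\qquad J\prec\delta^{-1/2}.\tag{3.5}$$

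We need a similar bound for the level sets of $z$, whose points are dependent.

**Lemma 3.4.** Let $v=1/(1+e^{-\lambda(z-a)})$, where $\lambda=O(L)$ and $a\in\mathbb R$. Let $\theta=\max(1,\mathbb Ev(x)/\delta)$. Then $PvP\prec\delta\theta$ and $\Lambda(x):=\sum_y\kappa(x,y)^2v(y)\prec\theta$.

*Proof.* Dots denote derivatives in $z$, so $|\dot v|\le|\lambda|v$. Suppose that $PvP\prec\delta\Theta$ with $\Theta=\theta\delta^{-b}$. This is true for $b=1$. Then
$$\sqrt vP\prec\sqrt{\delta\Theta},\qquad\sqrt vJ\prec\sqrt\Theta,\qquad\Lambda(x)=\delta^{-2}|\sqrt vP\,P_x|^2\prec\Theta.$$
The near points contribute at most $\delta^{-\varepsilon}$ to $\Lambda(x)$. The rest has mean at most $\theta$, and its gradient has norm at most $|\lambda|\,\|\sqrt vJ\|\,\delta^c\Lambda(x)^{1/2}$. By (F1),
$$\Lambda(x)\prec\Theta':=\theta+\delta^{-\varepsilon}+\delta^c\Theta.$$
Next,
$$\sum_u(\partial_u(PvP))^2=P\dot v\,\big((JJ^{\mathsf T})\circ P\big)\,\dot vP .$$
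We have $(JJ^{\mathsf T})\circ P\preceq\|J\|^2\delta^2\,\kappa\circ\kappa$. By the inequality of arithmetic and geometric means, $\sqrt v(\kappa\circ\kappa)\sqrt v\preceq\operatorname{diag}\Lambda$. So the displayed matrix is $\prec\delta^2\Theta\Theta'$.

Since $\|\mathbb EPvP\|\le\delta\theta$, (F2) gives $PvP\prec\delta\sqrt{\Theta\Theta'}$. Thus $b$ may be replaced by $\frac12(b+\max(\varepsilon,b-c))$. The infimum of the admissible $b$ is therefore at most $\varepsilon$, which is arbitrary. $\square$

**Existence for $\beta>1$.** Let $U=\{\chi>0\}$. Choose $t\in(2/\beta,2/\sqrt\beta)$, then $a>\beta t/2$ with $\nu:=ta-\beta t^2/4<1$, and then $\varepsilon<1-\nu$. Take $v$ as in Lemma 3.4 with $\lambda=tL$. Put $s=\mathbb Ev(x)$ and $b=\mathbb E\dot v(x)$.

Under the law tilted by $e^{\lambda\tilde z(x)}$, (3.4) and Chernoff's bound show that $\tilde z(x)\to\beta t/2<a$ in probability. The event $N(x)>0$ has probability at most $\delta^{1-\varepsilon}$. Hence
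$$s\sim b/\lambda\sim\mathbb Ee^{\lambda(\tilde z(x)-a)}=\delta^{\nu+o(1)},\qquad\theta=s/\delta.$$
In particular, $\Omega:=\delta^c+\delta^{-\varepsilon}/\theta$ is bounded by a positive power of $\delta$.

Let $Y$ be the field $P(v/b-\chi/\delta)=P(v/b-z)$ minus its mean. Off $U$, the function $\psi=(I-P)(v/b-\chi/\delta)\in\mathcal B^\perp$ satisfies
$$\psi\ge\frac{\mathbb E\chi(x)}\delta-\frac sb-Y=\frac{\beta/2-1/t+o(1)}L-Y .$$
Here $\beta/2>1/t$. So, by Lemma 2.5 and (1.1), it suffices to prove that $Y(x)\prec\Omega^{1/2}$.

We have $\nabla Y(x)=J^{\mathsf T}W_x$, where $W=P(\dot v/b-1)P$. By (F1) and (3.5), it suffices in turn to prove that

$$|W_x|^2\prec\delta\Omega.\tag{3.6}$$

Note that $\mathbb EW=0$ and $|\ddot v|\le\lambda^2v$, and that $W\prec1$ by Lemma 3.4. By (1.2) and (F1) for each entry,
$$\mathbb E|W_x|^2\le\frac C{Kb^2}\,\mathbb E\big\langle\ddot v,\big((JJ^{\mathsf T})\circ P\circ P\big)\ddot v\big\rangle .$$
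By the Cauchy–Schwarz inequality, truncating $J$ changes this bound by less than any power of $\delta$. Using $JJ^{\mathsf T}\preceq\|J\|^2P$ and Lemma 3.4, we get
$$\mathbb E|W_x|^2\prec\frac{\delta^2}{s^2}\,\mathbb E\Big[v(x)\sum_y|\kappa(x,y)|^3v(y)\Big]\prec\frac{\delta^2}s(\delta^{-\varepsilon}+\delta^c\theta)=\delta\Omega.$$

The gradient of $|W_x|^2$ is $\frac2b\sum_y\ddot v(y)P(x,y)W(x,y)\nabla z(y)$. The points not near $x$ contribute at most
$$\frac{2\lambda^2}b\,\|\sqrt vJ\|\,\delta^{1+c}\,\|\sqrt vP\|\,|W_x|,$$
which gives the bound $\prec s^{-1}\sqrt\theta\,\delta^{1+c}\sqrt{\delta\theta}\sqrt\delta=\delta^{1+c}$. For near points we use $|W(x,y)|\le\delta\|W\|$ and $|\nabla z(y)|\le\sqrt\delta\,\|J\|$. Their contribution is $\prec\delta^{2-\varepsilon}/s$. The gradient is thus $\prec\delta\Omega$, and (F1) yields (3.6).

**Non-existence for $\beta<1$.** Let $U=\{\chi=1\}$. Fix $\tau\in(0,\rho]$ with $(1-\tau)^2>\beta$, and fix $\eta>0$. Put
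$$\phi=1-z,\qquad u_1=\tau(1-\chi)-\phi,\qquad u_2=\phi-3(1-\chi),\qquad h=\phi+(u_1)_+-(u_2)_+.$$
Then $\phi\in\mathcal B$ and $\tau(1-\chi)\le h\le3(1-\chi)$. Let $Z=\{u_1>\eta\}\cup\{u_2>\eta\}$.

By (3.1), $\operatorname{off}\kappa\le1-q/k\le1-\tau$. Hence $x\notin Z$ if $N(x)=1$ and $|\tilde z(x)|\le\eta$. Also $x\notin Z$ if $N(x)=0$ and $|\tilde z(x)|\le1-\tau$. By (3.4) with small $\varepsilon$, there is $c_0>0$ such that
$$\mathbb P(x\in Z)\le\delta^{1+c_0}.$$

Furthermore, $Z\subset\{\chi>0\}\cup\{|z|\ge1-\tau\}$. So $\mathbf 1_Z\le\mathbf 1_{\chi>0}+2v_++2v_-$, where $v_\pm$ are as in Lemma 3.4 with $a=\pm(1-\tau)$ and $\lambda=2aL/\beta$. By (3.4), $\mathbb Ev_\pm(x)\le\delta^{1-o(1)}$. Lemma 3.4 and (3.5) give $P\mathbf 1_ZP\prec\delta$. Therefore the Jacobians of $u_1,u_2$ satisfy

$$\mathbf 1_Z\nabla u_i\prec1.\tag{3.7}$$

Take a smooth $R$ with $0\le R'\le1$, $R=0$ on $(-\infty,2\eta]$ and $|R(u)-u_+|\le3\eta$. Let $f=R(u_1)-R(u_2)$, so that $|h-\phi-f|\le3\eta$. Take $T$ and $c$ from Lemma 3.1(b) with $\varepsilon=c_0/2$. Put $B=T-I$ and $Y=B(f-\mathbb Ef)$. Since $f+Y\in\mathcal B$,
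$$\operatorname{dist}(h,\mathcal B)\le3\eta+\operatorname{dist}(Y,\mathcal B).$$

Let $\zeta$ be smooth with values in $[0,1]$, equal to $0$ on $(-\infty,\eta]$ and to $1$ on $[2\eta,\infty)$. Put
$$H_i(x)=\Big(\delta+\sum_yB(x,y)^2\zeta(u_i(y))^2\Big)^{1/2}.$$
Then $\mathbb EH_i(x)^2\le\delta+\delta^{c_0/2}$. The gradient of $H_i(x)$ is $(\mathbf 1_Z\nabla u_i)^{\mathsf T}$ applied to a vector of norm at most $C\delta^c$. By (3.7) and (F1), $H_i(x)\prec\delta^{c_1}$ for some $c_1>0$.

Likewise, $\nabla Y(x)$ is the sum over $i$ of $(\mathbf 1_Z\nabla u_i)^{\mathsf T}$ applied to vectors of norm at most $H_i(x)$. So $Y(x)\prec\delta^{c_1}$, and Lemma 2.5 gives $\mathbb E\operatorname{dist}(Y,\mathcal B)\to0$.

By Theorem 2.3 applied to $\tau(1-\chi)$, the probability that $U$ is not free is at most $6\eta/\tau+o(1)$. Since $\eta$ is arbitrary, the proof of Theorem 2.1 is complete. $\square$

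## A Appendix

### A.1 Proof of Lemma 2.4

Fix a large integer $j$. Let $h=2\lfloor\sqrt k/(2j+2)\rfloor$, and let $\xi$ be binomial with parameters $(k,1/2)$. For each integer $0\le b<h$ consider the nodes $l=r-b-ih$, $0\le i\le j$, and their Lagrange polynomials $\ell_l$. All these nodes are distinct and lie in $[r-\sqrt k,r]$.

Put $\omega_l=h^{-1}\mathbb E\ell_l(\xi)$, so that $|\omega_l|\le C(1+t)^j/\sqrt k$. Since $h$ is even, every polynomial $f$ of degree at most $j$ satisfies
$$\sum_l\omega_lf(l)=\mathbb Ef(\xi),\qquad\sum_l(-1)^l\omega_lf(l)=0.$$

For $x,y$ at distance $d$, let $f_d(l)$ be the average of $w_S(xy)$ over $|S|=l$. This is a Krawtchouk polynomial of degree $d$ in $l$, with $\mathbb Ef_d(\xi)=\mathbf 1_{d=0}$ and $f_{k-d}(l)=(-1)^lf_d(l)$. Hence $T(x,y)=\sum_l\omega_lf_d(l)$ is a kernel for $\mathcal B^k_r$ which vanishes for $1\le d\le j$ and for $d\ge k-j$.

Its non-zero eigenvalues are $\omega_l/\mathbb P(\xi=l)$, and $|T_x|^2=\sum_l\omega_l^2/\mathbb P(\xi=l)$. By the de Moivre–Laplace theorem, $\mathbb P(\xi=l)\ge ck^{-1/2}e^{-2(t+1)^2}$ at the nodes. This gives the bound on $\|T\|+|T_x|^2$. Finally, $(\operatorname{off}T)^2\le|T_x|^2/\binom k{j+1}\le k^{-2a}$ if $j$ is large enough. $\square$

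### A.2 Proof of Lemma 3.1

Let $L=\log(1/\delta)$, $\kappa=P/\delta$ and $\sigma=1-2q/k\in(0,1-2\rho]$. By (3.1), $\operatorname{off}\kappa$ is attained at distance $1$. It equals the average $\kappa_1\ge\sigma$ of $1-2|S|/k$ over $|S|\le q$. Jensen's inequality gives $e^{tk\kappa_1}\le\delta^{-1}e^{kt^2/2}$ for all $t$, so $\sigma^2\le\kappa_1^2\le2L/k$.

In the slow case $\operatorname{off}\kappa\le k^{-1/3}\le\delta^c$, which proves (a). Part (b) follows from Lemma 2.4, where $2t^2=k\sigma^2/2\le L$.

Now consider the fast case. Let $i=\min(d-1,k-d)$. Cauchy's estimate in (3.1) on the circle $|\zeta|=q/(k-q)$ gives
$$\kappa(x,y)^2\le(k+1)^2\max_{0\le u\le1-\sigma^2}(\sigma^2+u)^i(1-u)^{k-1-i}.$$
The maximum is at most $((1+\sigma^2)/2)^{2i}\le(1-\rho)^{2i}$. For fixed $\eta>0$ and $i\ge\eta L$, this is bounded by a positive power of $\delta$. If $i<\eta L$ and $\eta$ is small, the maximum is at most
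$$\max_{u\ge0}\,(2L/k+u)^ie^{-uk/2}=(2L/k)^i\le(2e/\eta)^{\eta L}\Big/\binom ki\le\delta^{-\varepsilon/4}\Big/\binom ki .$$
So $|\kappa(x,y)|\le\delta^c$ unless $\binom ki\le\delta^{-\varepsilon/2}$. At most $1+(k+1)^2\delta^{-\varepsilon/2}\le\delta^{-\varepsilon}$ points $y$ are exceptional, which proves (a).

By Buhrman, Cleve, de Wolf and Zalka [5], for $2^{-k}\le\eta\le1/3$ there is a polynomial $Q$ on $Q_k$ of degree $r\le C\sqrt{k\log(1/\eta)}$ with $Q(1,\dots,1)=1$ and $|Q|\le\eta$ elsewhere. Take $\eta=\delta^c$, and let $T(x,y)=Q(xy)\kappa^*(x,y)$, where $\kappa^*$ is the analogue of $\kappa$ for degree $q-r$. Then $T$ is a kernel for $\mathcal B$ with $\operatorname{off}T\le\delta^c$, $\|T\|\le K$ and $|T_x|^2\le K/\dim\mathcal B^k_{q-r}$.

By Stirling's formula, for $l\le k/2$,
$$\log(K/\dim\mathcal B^k_l)=k\int_0^{1-2l/k}\operatorname{artanh}u\,du+O(\log k).$$
For small $c$ we have $r\le\rho k/2$, and so
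$$\log|T_x|^2\le L+C_\rho r(\sigma+r/k)+O(\log k)\le(1+C_\rho\sqrt c+o(1))L.$$
This proves (b). $\square$

### A.3 Proof of Lemma 3.2

We use induction on $j$, the case $j=0$ being clear. For each $i$, write the product as $W=L_iD_iR_i$, where $L_i$ and $R_i$ are shorter products of the same kind. Then
$$|\nabla W(x,y)|^2\le C\sum_i\big((L_i\circ L_i)(R_i\circ R_i)\big)(x,y).$$
By (F1) and $\|R_i\circ R_i\|\le C$, we get $[W-\mathbb EW]\le C\sum_i[L_i]\to0$.

Since $\|\mathbb EW\|\le C$, it remains to show that the entries of $\mathbb EW$ tend to $0$ uniformly. Write $W=AD_1R_1$, and $R_1=L_i'D_iR_i$ for $i\ge2$. By (F4),
$$\mathbb EW=A\,(\mathbb ED_1)\,\mathbb ER_1+\sum_{i\ge2}\int_0^1\mathbb E\big[A\,(C_{i,u}\circ L_i')\,R_i\big]\,du,$$
where $C_{i,u}=\nabla D_1(\omega_u)\nabla D_i(\omega)^{\mathsf T}$ has bounded norm. The first term tends to $0$ in norm. By (1.2) and the Cauchy–Schwarz inequality, the expected squared norm of each row of $A(C_{i,u}\circ L_i')$ is at most $C[C_{i,u}]^{1/2}[L_i']^{1/2}$. This tends to $0$ uniformly in $u$, and so do the entries of the remaining terms. $\square$
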